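# How to Rent GPUs for Workflows: Tight Logarithmic Bounds under Independent Task Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Berg, Mukhopadhyay and Harchol-Balter showed that a user who rents GPUs under a time-average budget gains nothing from knowing job sizes, provided each job is a single task. We determine what this knowledge is worth when each job is a known directed acyclic graph (DAG) in which at most $w$ tasks can run at once. We assume that the tasks of a job draw their sizes and sublinear speedup functions independently, from known finitely supported distributions.

For every DAG and every $\varepsilon\in(0,1]$, an online policy with no coordination between tasks and $1+\varepsilon$ times the budget has mean response time within a factor $O(\log(2w/\varepsilon))$ of the offline optimum. For fixed $\varepsilon$, a factor $O(\log 2w)$ is possible even if the policy observes only task completions. A loss of $\Omega(\log w)$ is unavoidable for online policies, and without independence the loss can be polynomial in $w$.

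## 1 Introduction

Training a machine learning model in the cloud usually takes more than one computation. Data is prepared, many configurations are tried side by side [3], and the resulting models are tuned and evaluated. The user waits for the whole workflow and pays for every GPU-hour of every task in it.

Li et al. [1] solved the budgeted rental problem for jobs that consist of one task. Their policy gives each job type a fixed number of GPUs, called its *width*. This policy matches an offline scheduler that knows every size and arrival time. The conclusion extends to jobs that are chains of epochs [2]. Both results rely on response time being a *sum* of running times.

**The Problem.** The response time of a workflow is the length of its longest path. An offline scheduler knows which paths will be long and spends its money there, while an online scheduler finds out as the tasks run. We ask how much this costs, and how much coordination between tasks a good policy needs.

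With known sizes, this is the classical time–cost tradeoff problem [4]. Stochastic versions have been treated by simulation heuristics and branch-and-bound [5, 6].

The closest online guarantees concern a fixed cluster. Constant ratios are known for DAGs with particular speedup functions, such as Amdahl's law, when task parameters are revealed on release [7]. In Edmonds's model [8], speedup functions are arbitrary and hidden. There, Robert and Schabanel proved a tight makespan ratio of $\Theta(\log w/\log\log w)$ for $w$ tasks with no precedence constraints [9]. For DAGs that are not known in advance, their guarantee is linear in $w$ [10]. We know of no published guarantee sublinear in $w$ that covers general DAGs, unknown sizes and arbitrary speedup functions.

**Our Model.** There are $M$ job types, and type $i$ is a DAG of tasks. A task is *released* when its job has arrived and all its predecessors have finished. The *breadth* $w$ is the largest number of tasks in one job such that no two are joined by a directed path.

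Each task $v$ has a finite rooted tree of *stages*. The task starts at the root, moves to a random child whenever it finishes a stage, and ends after finishing a leaf. This leaf is its *outcome* $\omega_v$. We identify a stage $h$ with the event that it is reached, and assume $\mathbb P(h)>0$.

Stage $h$ has $x_h\ge 0$ units of work and runs at speed $s_h(k)$ on $k\in[1,k_{\max}]$ GPUs. A stage with no work takes no time. As in [1], $s_h$ is continuous and nondecreasing, and $s_h(k)/k$ is nonincreasing. We normalize $s_h(1)=1$. A policy may pause a task or change its width at any time.

For example, a task of unknown size has one stage for each gap between consecutive possible sizes. Trees also describe retries, early stopping, size predictions that improve over time, and speedup functions that change at random.

Except in Theorem 3(b), we assume that **the outcomes of the tasks within one job are independent.** Let $\mathbb P_i$ be the law of $\omega=(\omega_v)_v$ for type $i$. Let $n_{i,\omega}(t)$ count the type-$i$ jobs with outcome $\omega$ that arrive by time $t$. A sample path is *well-behaved* if
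$$\lim_{t\to\infty} n_{i,\omega}(t)/t=\lambda_i\,\mathbb P_i(\omega)\qquad\text{for all } i,\omega,$$
where $\lambda_i>0$. Put $\lambda=\sum_i\lambda_i$. Nothing else is assumed about arrival times or about dependence between jobs.

The mean response time $\mathbb E[T]$ and the time-average number of rented GPUs $\bar B$ are long-run limits. Following [1], we consider policies for which they exist. The budget $b$ exceeds the load $b_0=\sum_i\lambda_i\sum_h\mathbb P_i(h)x_h>0$.

An *online* policy knows the DAGs, trees, probabilities and rates. It sees a job's type on arrival and a stage when that stage begins. An *offline* policy knows the whole sample path. We write $\mathrm{OPT}(b)$ for the least mean response time of an offline policy with $\bar B\le b$.

**Our Results.** Theorem 1 gives a policy, defined by a convex program, in which each task looks only at its own stage. With budget $(1+\varepsilon)b$, it is within a factor $O(\log(2w/\varepsilon))$ of $\mathrm{OPT}(b)$. This bound does not depend on the number of tasks, the depth of the DAG, the distributions or the speedup functions. With budget exactly $b$, the factor is $O(\log(2wk_{\max}))$, and it is $1$ when $w=1$.

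Theorem 2 shows that, for fixed $\varepsilon$, a logarithmic factor is possible without ever observing a stage or a speedup function. It also yields an $O(\log 2w)$ guarantee in expectation for one workflow on a fixed cluster.

Theorem 3 shows that the logarithm is necessary, even with any constant factor more budget. It also shows that the loss can be polynomial if we insist on fixed widths or drop independence.

## 2 Results and Analysis

For a vector $z\ge0$ of task durations, let $\Phi(z)$ be the length of the longest path. The function $\Phi$ is monotone, convex and positively homogeneous. If every task starts on release, at most $w$ tasks run at once, so
$$\Phi(z)\le \sum_v z_v\le w\,\Phi(z).\tag{1}$$

The pairs (running time, GPU-hours) with which stage $h$ can be completed form the compact convex set
$$\Gamma_h=\operatorname{conv}\left\{\left(\frac{x_h}{s_h(k)},\frac{x_hk}{s_h(k)}\right):1\le k\le k_{\max}\right\}.$$
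Here running time excludes pauses. Any point of $\Gamma_h$ is realized by splitting the work among at most three widths. If $s_h$ is concave, a single width does at least as well, by the argument of [1, Lemma 1].

**Definition 1 (Plan).** A *plan* specifies a point $(D_h(\omega),C_h(\omega))\in\Gamma_h$ for each type, each outcome $\omega$ and each stage $h$ reached under $\omega$. Let $D_v$ and $C_v$ be the sums over the reached stages of task $v$, and let $D=(D_v)_v$. The plan's *time* and *cost* are
$$\mathsf T=\sum_i\frac{\lambda_i}{\lambda}\,\mathbb E_i\,\Phi(D),\qquad \mathsf B=\sum_i\lambda_i\,\mathbb E_i\sum_v C_v .$$
A plan is *local* if each $(D_h,C_h)$ is a constant $(d_h,c_h)$.

**Definition 2 (The policy $\pi^{\rm loc}$).** The policy $\pi^{\rm loc}$ starts each task on release and follows the local plan that solves
$$\underset{(d_h,c_h)\in\Gamma_h}{\text{minimize}}\ \ \mathsf T\qquad\text{subject to}\quad \mathsf B\le b.\tag{2}$$
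We write $\mathrm{LOC}(b)$ for the optimal value.

Problem (2) is convex, with two variables per stage. It is feasible because running everything on one GPU costs $b_0$. The policy $\pi^{\rm loc}$ is online, and by Lemma 1 below its mean response time is $\mathrm{LOC}(b)$.

**Definition 3 (Timetable policy).** A *timetable policy* fixes, for each task, a width as a step function of the time since the task's release. The task follows this timetable until it finishes. Such a policy observes only job arrivals and task completions.

**Theorem 1 ($\pi^{\rm loc}$ is within a logarithm of offline).** *Suppose task outcomes within a job are independent. On every well-behaved sample path:*

*(a) For every $\varepsilon\in(0,1]$,*
$$\mathrm{LOC}((1+\varepsilon)b)\le 7000\log_2(2w/\varepsilon)\cdot\mathrm{OPT}(b).$$

*(b) Let $T_1$ be the mean response time when every task runs on one GPU, and let $S=T_1/\mathrm{OPT}(b)$, so that $1\le S\le k_{\max}$. Then*
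$$\mathrm{LOC}(b)\le\min\{w,\ 7000\log_2(2wS)\}\cdot\mathrm{OPT}(b).$$

**Theorem 2 (Observing completions is enough).** *Under the same assumptions, for every $\varepsilon\in(0,1]$ there is a timetable policy with*
$$\bar B\le(1+\varepsilon)b\qquad\text{and}\qquad\mathbb E[T]\le O\big(\varepsilon^{-2}\log(2w/\varepsilon)\big)\cdot\mathrm{OPT}(b).$$

All implied constants are absolute, and we have not optimized them.

**Theorem 3 (Lower bounds).** *Let $w\ge4$ be a power of $4$. There are instances of breadth $w$, with one job type and $s_h(k)=\sqrt k$, for which the following hold for every $\beta\ge1$. Suppose a possibly randomized online policy almost surely has $\bar B\le\beta b$ and $\mathbb E[T]\le\alpha\cdot\mathrm{OPT}(b)$.*

*(a) In one instance, task outcomes are independent and $\alpha\ge(\log_2w)/(22\beta)$. If the policy gives each task a fixed width, then $\alpha=\Omega(\sqrt w/(\beta\log w))$.*

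*(b) In another instance, task outcomes are dependent and $\alpha\ge w^{0.08}/\beta$.*

**Outline of our proof:** Section 2.1 reduces offline policies to plans. We then want each task to imitate the offline plan, averaged over everything the task cannot see. Averaging controls cost. The difficulty is time, since tasks that the offline plan never slows down together may now be slow on the same path.

Section 2.2 resolves this by coupling the true outcome $X$ with a second outcome $Y$ that has the same law. In $Y$, a task occasionally keeps part of its true history and is otherwise resampled. We show that local durations are at most a logarithmic multiple of $\mathbb E[D(Y)\mid X]$, up to a small error. One coupling handles both a task's ignorance of the other tasks and its ignorance of its own future, so the logarithm is lost only once. Section 2.3 builds the policies, and Section 2.4 proves the lower bounds.

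Several ingredients are borrowed. Imitating an averaged offline solution is standard in prophet inequalities, and oblivious policies with logarithmic guarantees are known for stochastic set cover [11]. Lemma 2 is a reverse hypercontractive inequality in the sense of Borell [12]. Mossel, Oleszkiewicz and Sen [13] proved such inequalities for resampling whole coordinates of any finite product space; we need one for resampling from intermediate points of a history. Sparse families, stopping at medians and the duality argument for (4) come from dyadic harmonic analysis [14]. The comparison of wide and narrow work in Theorem 2 is Edmonds's [8].

### 2.1 The offline problem

**Lemma 1 (Policies and plans).** *Fix a well-behaved sample path. Following a plan, with every task started on release and never paused, gives $\mathbb E[T]=\mathsf T$ and $\bar B=\mathsf B$. Moreover, $\mathrm{OPT}(b)$ is the minimum of $\mathsf T$ over plans with $\mathsf B\le b$.*

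*Proof.* Under a plan, a job with outcome $\omega$ has response time $\Phi(D(\omega))$, so $\mathbb E[T]=\mathsf T$. Response times are bounded. Hence the GPU-hours used by time $t$ differ by $o(t)$ from those of the jobs that arrive by time $t$, and $\bar B=\mathsf B$.

Conversely, take an offline policy with $\bar B\le b$ and finite $\mathbb E[T]$. The averages of the response times $T_j$ converge, so $T_j=o(j)$. All jobs that arrive by time $t$ therefore finish by time $t+o(t)$, and together they use at most $(b+o(1))t$ GPU-hours.

For each type, outcome and stage, average the pairs (running time, GPU-hours) over these jobs. The averages lie in $\Gamma_h$, so they form a plan. Each job's response time is at least $\Phi$ of its running times. By convexity of $\Phi$, this plan has $\mathsf T\le\mathbb E[T]+o(1)$ and $\mathsf B\le b+o(1)$. The set of plans is compact, so a limit point completes the proof. $\square$

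### 2.2 From offline durations to local durations

Let $(\Omega,\mathbb P)$ be the outcome space of one task. A family $\mathcal G$ of events of positive probability is *sparse* if:

- any two members are nested or disjoint, and
- the members strictly inside any $g\in\mathcal G$ cover at most half of its probability.

Fix an integer $J\ge4$ and put
$$\eta=\frac1{J+1},\qquad p=1-\eta\ge\frac45,\qquad \rho=\frac{\eta}{100}.$$
Let $U_g$ be the set of $x\in g$ that lie in fewer than $J$ members strictly inside $g$. Then $\mathbb P(g\setminus U_g)\le2^{-J}\mathbb P(g)$, and each $x$ lies in at most $J$ of the sets $U_g$. Define
$$\sigma(x,y)=\sum_{g\in\mathcal G}\frac{\mathbf 1_{U_g}(x)\mathbf 1_{U_g}(y)}{\mathbb P(g)},\qquad (\mathcal SF)(x)=\sum_y\mathbb P(y)\sigma(x,y)F(y),$$
and let $N=\mathcal S1$, so that $0\le N\le J$.

Let $(X,Y)$ take the value $(x,y)$ with probability $\mathbb P(x)\mathbb P(y)q(x,y)$, where
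$$q(x,y)=1+\rho\big(\sigma(x,y)-N(x)-N(y)+\mathbb EN\big)\ \ge\ \rho\,\sigma(x,y).\tag{3}$$
The inequality holds because $2\rho J\le1$. The function $q$ is symmetric and $\sum_y\mathbb P(y)q(x,y)=1$, so both $X$ and $Y$ have law $\mathbb P$.

For several tasks, each with its own sparse family, we take the pairs $(X_v,Y_v)$ to be independent. Then $X$ and $Y$ both have the product law.

**Lemma 2 (Reverse hypercontractivity).** *For any number of tasks and all functions $f_1,f_2\ge0$,*
$$\mathbb E[f_1(X)f_2(Y)]\ge\big(\mathbb Ef_1^p\cdot\mathbb Ef_2^p\big)^{1/p}.$$

*Proof.* It suffices to treat one task. Indeed, for several tasks we condition on $(X_1,Y_1)$ and apply induction to the others. We then apply the one-task case to the functions $x\mapsto\|f_1(x,\cdot)\|_p$ and $y\mapsto\|f_2(y,\cdot)\|_p$.

*Step 1: moments of $\mathcal S$.* We claim that
$$\|\mathcal SF\|_r\le4r\|F\|_r\qquad\text{for }F\ge0,\ r\ge2.\tag{4}$$
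Let $F^*(x)=\max_{g\ni x}\mathbb E[F\mid g]$, with value $0$ if no $g$ contains $x$. Remove from each $g$ the members strictly inside it. The remaining sets are disjoint, and each has probability at least $\mathbb P(g)/2$. Hence, for $H\ge0$ and $r'=r/(r-1)\le2$,
$$\mathbb E[H\,\mathcal SF]\le\sum_g\mathbb P(g)\,\mathbb E[F\mid g]\,\mathbb E[H\mid g]\le2\,\mathbb E[F^*H^*]\le2rr'\|F\|_r\|H\|_{r'}.$$
The last step uses Hölder's inequality and Doob's inequality, $\|F^*\|_a\le\frac a{a-1}\|F\|_a$ for $a>1$. Duality gives (4).

*Step 2: two scalar bounds.* Let $\psi(u)=pu+\eta-u^p$ for $u\ge0$. This function is convex, with $\psi(1)=\psi'(1)=0$. On $(0,1]$ we have $\psi''\ge p\eta\ge80\rho$, so
$$\psi(u)\ge40\rho(1-u)^2\qquad(0\le u\le1).\tag{5}$$
For $0\le z\le J$ we have $\psi'(e^{z/20})=p(1-e^{-\eta z/20})\ge p\eta z/40\ge2\rho z$. Convexity and $\psi\ge0$ then give $\psi(u)\ge2\rho z(u-e^{z/20})$ for all $u\ge0$. Equivalently,
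$$2\rho z(u-1)\le\psi(u)+2\rho z(e^{z/20}-1).\tag{6}$$

*Step 3: the inequality.* We may assume $\mathbb Ef_1=\mathbb Ef_2=1$. Put $F_j=f_j-1$, with positive and negative parts $F_j^\pm$. By (3) and the symmetry of $\sigma$,
$$\mathbb E[f_1(X)f_2(Y)]=1+\rho\,\mathbb E[F_1\mathcal SF_2]\ge1-\rho\,\mathbb E[F_1^+\mathcal SF_2^-]-\rho\,\mathbb E[F_2^+\mathcal SF_1^-].$$
Let $Z=\mathcal SF_2^-$. Since $0\le F_2^-\le1$, we have $0\le Z\le J$, and (4) gives $\mathbb EZ^r\le(4r)^r\,\mathbb E(F_2^-)^2$ for $r\ge2$. Using $r^r/r!\le e^{r-1}$,
$$\mathbb E[Z(e^{Z/20}-1)]=\sum_{r\ge2}\frac{\mathbb EZ^r}{20^{r-1}(r-1)!}\le4\sum_{r\ge2}r\Big(\frac e5\Big)^{r-1}\mathbb E(F_2^-)^2\le20\,\mathbb E(F_2^-)^2.$$
Apply (6) on the event $\{f_1>1\}$, and then (5):
$$2\rho\,\mathbb E[F_1^+\mathcal SF_2^-]\le\mathbb E[\psi(f_1);f_1>1]+\mathbb E[\psi(f_2);f_2\le1].$$
The same bound holds with the indices exchanged. Since $\mathbb E\psi(f_j)=1-\mathbb Ef_j^p$, we obtain
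$$\mathbb E[f_1(X)f_2(Y)]\ge\tfrac12\big(\mathbb Ef_1^p+\mathbb Ef_2^p\big)\ge\big(\mathbb Ef_1^p\,\mathbb Ef_2^p\big)^{1/2}.$$
The last product is at most $1$ and $1/p\ge1/2$, so the lemma follows. $\square$

The next lemma bounds durations that depend on one task's outcome by durations that may depend on all outcomes.

**Lemma 3 (Transfer inequality).** *Let the $\omega_v$ be independent, and let $D(\omega)\ge0$ be any vector of durations. For each task $v$, let $\mathcal G_v$ be a sparse family. For each $g\in\mathcal G_v$, let $\Lambda_g\ge0$ be a function of $\omega_v$ that vanishes outside $g$. Define*
$$z_g=\mathbb E[\min(D_v,\Lambda_g)\mid g],\qquad A_v(\omega_v)=\sum_{g\in\mathcal G_v:\ \omega_v\in g}z_g .$$
*Then, for every integer $J\ge4$,*
$$\mathbb E\,\Phi(A)\le340J\;\mathbb E\,\Phi(D)+\sum_v\sum_{g\in\mathcal G_v}\mathbb E\big[\Lambda_g\,(2^{1-J}+\mathbf 1_{g\setminus U_g})\big].\tag{7}$$

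*Proof.* Let $V=\mathbb E[D(Y)\mid X]$. Jensen's inequality gives $\mathbb E\Phi(V)\le\mathbb E\Phi(D)$.

Fix $v$ and $g\in\mathcal G_v$. Write $y_{-v}$ for the outcomes of the other tasks. Averaging over $\omega_v$ only, define
$$f_g(y_{-v})=\mathbb E\big[\mathbf 1_{U_g}(\omega_v)\min\{D_v(\omega_v,y_{-v}),\Lambda_g(\omega_v)\}\ \big|\ \omega_v\in g\big].$$
Let $\hat f_g(x_{-v})=\mathbb E[f_g(Y_{-v})\mid X_{-v}=x_{-v}]$. The inequality in (3) gives
$$V_v(x)\ge\rho\sum_{g\in\mathcal G_v}\mathbf 1_{U_g}(x_v)\,\hat f_g(x_{-v}).\tag{8}$$

Next we show that $\hat f_g$ is rarely far below its mean $a_g=\mathbb Ef_g$. Put $L_g=\mathbb E[\Lambda_g\mid g]$ and $B_g=\{\hat f_g<a_g/e\}$. We claim that
$$\mathbb P(B_g)\,a_g\le e^{-J}L_g.\tag{9}$$
We may assume the left side is positive. Since $0\le f_g\le L_g$, we have $f_g^p\ge f_gL_g^{-\eta}$. Lemma 2, applied to the tasks other than $v$, gives
$$\frac{\mathbb P(B_g)a_g}{e}\ge\mathbb E[\mathbf 1_{B_g}(X_{-v})f_g(Y_{-v})]\ge\big(\mathbb P(B_g)a_g\big)^{1+1/J}L_g^{-1/J}.$$
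Rearranging proves (9).

By independence, $z_g\le a_g+\mathbb E[\Lambda_g\mathbf 1_{g\setminus U_g}\mid g]$. So whenever $x_v\in g$,
$$z_g\le e\,\mathbf 1_{U_g}(x_v)\hat f_g(x_{-v})+a_g\mathbf 1_{g\setminus U_g}(x_v)+a_g\mathbf 1_{B_g}(x_{-v})+\mathbb E[\Lambda_g\mathbf 1_{g\setminus U_g}\mid g].$$
Let $r_g(x)$ be $\mathbf 1_g(x_v)$ times the sum of the last three terms. By (9) and $a_g\le L_g$,
$$\mathbb E\,r_g\le\mathbb E[\Lambda_g(2^{1-J}+\mathbf 1_{g\setminus U_g})].$$
Summing over $g$ and using (8) gives $A_v\le(e/\rho)V_v+\sum_{g\in\mathcal G_v}r_g$. Since $\Phi$ is monotone and subadditive, (1) yields
$$\Phi(A)\le(e/\rho)\Phi(V)+\sum_v\sum_{g\in\mathcal G_v}r_g.$$
Take expectations and note that $e/\rho=100e(J+1)\le340J$. $\square$

### 2.3 Returning to the online problem

By Lemma 1, fix a plan $(D,C)$ with $\mathsf T=\mathrm{OPT}(b)$ and $\mathsf B\le b$. Both constructions below are applied to each job type separately.

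**Proof of Theorem 1.** *The local plan.* Let $\delta=\varepsilon/(1+\varepsilon)\le\frac12$ and $m_h=\mathbb E[D_h\mid h]$. Let $E_h$ be the event that $h$ is reached and $D_h\le m_h/\delta$. Markov's inequality gives $\mathbb P(E_h\mid h)\ge1-\delta$. Set
$$(d_h,c_h)=\mathbb E[(D_h,C_h)\mid E_h]\in\Gamma_h.$$
Since $C_h\ge x_h$ whenever $h$ is reached,
$$c_h-x_h\le(1+\varepsilon)\,\mathbb E[C_h-x_h\mid h],\qquad d_h\le2\,\mathbb E[\min(D_h,m_h/\delta)\mid h].\tag{10}$$
This local plan therefore costs at most $b_0+(1+\varepsilon)(b-b_0)\le(1+\varepsilon)b$.

*Checkpoints.* To bound its time, we mark some stages of each task as checkpoints, starting with the root. Given a checkpoint $g$, let $R_g$ be the sum of $d_h$ over the reached stages from $g$ onward, including $g$. Choose a conditional median $\mu_g$:
$$\mathbb P(R_g>\mu_g\mid g)\le\tfrac12\le\mathbb P(R_g\ge\mu_g\mid g).$$
On each path down from $g$, the next checkpoint is the first stage, if any, at which this running sum exceeds $\mu_g$. It lies strictly below $g$, because $\mu_g\ge d_g$.

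A next checkpoint is reached exactly when $R_g>\mu_g$, so the checkpoints form a sparse family $\mathcal G_v$. The stages from $g$ up to, but excluding, the next checkpoint take time at most $\mu_g$. Thus task $v$ runs for at most $\sum_{g\ni\omega_v}\mu_g$.

*Applying Lemma 3.* Let the *block* $H_g$ consist of $g$ and all stages $h$ below $g$ with no checkpoint strictly between $g$ and $h$. A block includes the next checkpoints, and each stage lies in at most two blocks. Take
$$\Lambda_g=\sum_{h\in H_g}\mathbf 1_h\,m_h/\delta .$$
Then $\min(D_v,\Lambda_g)\ge\sum_{h\in H_g}\mathbf 1_h\min(D_h,m_h/\delta)$. By (10),
$$z_g\ge\tfrac12\,\mathbb E\Big[\sum_{h\in H_g}\mathbf 1_hd_h\ \Big|\ g\Big]\ge\tfrac12\,\mathbb E[\min(R_g,\mu_g)\mid g]\ge\mu_g/4 .$$
So the local durations are at most $4A$.

It remains to bound the last term of (7). Let $h\in H_g$. An outcome through $h$ that lies outside $U_g$ passes a next checkpoint of $g$, at or below $h$, and then at least $J-1$ further checkpoints. Hence $\mathbb P(g\setminus U_g\mid h)\le2^{1-J}$. Using (1), the last term of (7) is at most
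$$2^{2-J}\sum_{v}\sum_{g\in\mathcal G_v}\mathbb E\Lambda_g\le\frac{2^{3-J}}\delta\sum_v\mathbb ED_v\le\frac{2^{3-J}w}{\delta}\,\mathbb E\Phi(D).$$
Choose $J=3+\lceil\log_2(w/\delta)\rceil$, so that $4\le J\le5\log_2(2w/\varepsilon)$. The local plan then has time at most
$$4(340J+1)\,\mathrm{OPT}(b)\le6804\log_2(2w/\varepsilon)\,\mathrm{OPT}(b).$$
This proves (a).

*The exact budget.* Take $\varepsilon=1/S$. Form the convex combination of this local plan, with weight $1/(1+\varepsilon)$, and the one-GPU plan, with weight $\varepsilon/(1+\varepsilon)$. Its cost is at most $b$. By convexity, its time is at most $6804\log_2(2wS)\,\mathrm{OPT}(b)+\varepsilon T_1$, and $\varepsilon T_1=\mathrm{OPT}(b)$.

Finally, the local plan $(d_h,c_h)=\mathbb E[(D_h,C_h)\mid h]$ preserves the cost and every expected task duration. By (1), its time is at most $w\cdot\mathrm{OPT}(b)$. This proves (b). $\square$

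**Proof of Theorem 2.** Extend each speedup function by $s_h(k)=k$ for $k<1$ and $s_h(k)=s_h(k_{\max})$ for $k>k_{\max}$. This is only a convenience. A step of length $t$ at width $k<1$ can be replaced by a step of length $kt$ at width $1$, and widths above $k_{\max}$ can be lowered to $k_{\max}$. Both changes preserve progress and increase neither time nor cost.

*Wide and narrow work.* Fix $\omega$ and a task $v$. Compare a timetable with a schedule that realizes $(D_v,C_v)$. Call a piece of work *wide* if the timetable uses at least as many GPUs on it as that schedule does, and *narrow* otherwise. Since $s_h(k)$ and $k/s_h(k)$ are nondecreasing:

- the timetable spends time at most $D_v$ on wide work, and
- it spends at most $C_v$ GPU-hours on narrow work.

The first bound is strict as long as some work remains. Therefore a step at width $k$ whose length is at least $D_v+C_v/k$ finishes the task.

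*The timetable.* Let $\delta=\varepsilon/18$, and let $g_0$ be the event that task $v$ has positive work. Given an event $g_j$ of positive probability, choose quantiles $\bar d_j,\bar c_j>0$ with
$$\mathbb P(D_v>\bar d_j\mid g_j)\le\delta\le\mathbb P(D_v\ge\bar d_j\mid g_j),$$
$$\mathbb P(C_v>\bar c_j\mid g_j)\le\tfrac14\le\mathbb P(C_v\ge\bar c_j\mid g_j).$$
Step $j$ has width $k_j=\delta\bar c_j/\bar d_j$ and length $t_j=(1+1/\delta)\bar d_j$. Let $g_{j+1}$ be the event that the task is unfinished after this step. It depends only on $\omega_v$.

The step finishes the task whenever $D_v\le\bar d_j$ and $C_v\le\bar c_j$. Thus $\mathbb P(g_{j+1}\mid g_j)\le\delta+\frac14\le\frac12$. Since there are finitely many outcomes, the construction terminates, and the events $g_j$ form a sparse family.

For $a>0$, let $j$ be the first index with $\bar d_j\ge a$, if one exists. Then
$$\sum_{l:\ \bar d_l\ge a}\mathbb P(g_l)\le2\,\mathbb P(g_j)\le(2/\delta)\,\mathbb P(D_v\ge a).$$
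Integrating over $a$, and arguing in the same way for $\bar c_j$, gives
$$\sum_j\mathbb P(g_j)\bar d_j\le\frac2\delta\,\mathbb ED_v,\qquad\sum_j\mathbb P(g_j)\bar c_j\le8\,\mathbb EC_v.\tag{11}$$

*Cost.* Wide work in step $j$ costs at most $k_j\min(D_v,t_j)$. This is at most $\delta\bar c_j$ if $D_v\le\bar d_j$, and at most $(1+\delta)\bar c_j$ otherwise. Its mean given $g_j$ is therefore at most $\frac94\delta\bar c_j$. Adding the narrow work and using (11), the expected cost of task $v$ is at most $(1+18\delta)\mathbb EC_v=(1+\varepsilon)\mathbb EC_v$.

*Time.* Apply Lemma 3 with $\Lambda_{g_j}=\bar d_j\mathbf 1_{g_j}$ and $J=3+\lceil\log_2(w/\delta)\rceil$. We have $z_{g_j}\ge\delta\bar d_j$, so $t_j\le2z_{g_j}/\delta^2$. By (11) and (1), the last term of (7) is at most $6\cdot2^{-J}(w/\delta)\,\mathbb E\Phi(D)\le\mathbb E\Phi(D)$. The expected longest path is thus at most $2\delta^{-2}(340J+1)\,\mathbb E\Phi(D)$.

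The timetables induce a plan, so Lemma 1 completes the proof. $\square$

The same timetables help a user who owns a cluster.

**Corollary 1 (Fixed cluster).** *Consider one job with a known DAG and independent task outcomes of known law. It runs on $m$ GPUs that may be shared, where a share $k<1$ gives speed $k$. Some scheduler that observes only completions has expected makespan $O(\log2w)\cdot\mathbb E[T^*]$, where $T^*(\omega)$ is the optimal offline makespan.*

*Proof.* In the optimal offline schedules, move every width into $[1,k_{\max}]$ as above. This gives a plan with $\Phi(D)\le T^*$ and $\sum_vC_v\le mT^*$. Build timetables from this plan with $\varepsilon=1$, and run them on a virtual clock.

Whenever the timetables request $K>m$ GPUs in total, multiply all widths and the rate of the clock by $m/K$. We have $s_h(\phi k)\ge\phi s_h(k)$ for $\phi\le1$. By induction over its stages, each task therefore finishes no later in its timetable than it would without scaling.

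The makespan is the integral of $\max(1,K/m)$ over virtual time. This is at most the unscaled longest path plus the unscaled cost divided by $m$. Its mean is at most $(O(\log2w)+2)\,\mathbb E[T^*]$. $\square$

### 2.4 Lower bounds

In both instances, jobs arrive at times $1,2,\dots$ with independent and identically distributed outcome vectors. The sample path is then almost surely well-behaved. With $s(k)=\sqrt k$, completing work $x$ in running time $d$ costs at least $x^2/d$, with equality at constant width.

We first reduce to a single job. Let $T^\circ$ be the total time during which a job holds GPUs, and let $C$ be its GPU-hours. Suppose that every randomized online schedule of one job satisfies
$$\mathbb E[T^\circ]\cdot\mathbb E[C]\ge Q.\tag{12}$$
A policy for the stream induces such a schedule on each job, with the other jobs acting as independent randomness. As in Lemma 1, the averages of $T^\circ$ and $C$ over jobs have upper limits at most $\alpha\,\mathrm{OPT}(b)$ and $\beta b$. Both variables are bounded, so Fatou's lemma gives the same bounds for the averages of their expectations. The Cauchy–Schwarz inequality then yields
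$$\alpha\,\mathrm{OPT}(b)\cdot\beta b\ge Q.\tag{13}$$

**Proof of Theorem 3(a).** As in [9], we use parallel tasks that thin out geometrically. Let $w=4^L$ and $k_{\max}=4w$. A job has $w$ tasks and no precedence constraints. For $0\le j\le L$, stage $j$ of a task has work $2^j$ and is reached with probability $4^{-j}$. A task that stops earlier does so through a leaf with no work. Call a task *long* if it reaches stage $L$, which has probability $1/w$.

Offline, run a task of total work $x$ at width $x^2$. It takes time $1$, and its expected cost is at most $\sum_j4^{-j}4^{j+1}=4(L+1)$. Hence $\mathrm{OPT}(b)\le1$ for $b=4w(L+1)$.

Online, let $D_{v,j}$ be the running time of stage $j$ of task $v$. Until this stage ends, the schedule cannot distinguish the outcomes of $v$ that reach it. By independence, $D_{v,j}$ has the same law given that the stage is reached as given that $v$ is long. Let $N_{\rm long}$ count the long tasks. Since $\sum_jD_{v,j}\le T^\circ$,
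$$\mathbb E[C]\ge\sum_v\sum_{j=0}^L\mathbb E\Big[\frac1{D_{v,j}}\,\Big|\,v\text{ long}\Big]\ge(L+1)^2\sum_v\mathbb E\Big[\frac1{T^\circ}\,\Big|\,v\text{ long}\Big]=(L+1)^2w\,\mathbb E\Big[\frac{N_{\rm long}}{T^\circ}\Big].$$
By Cauchy–Schwarz,
$$\mathbb E[T^\circ]\,\mathbb E[N_{\rm long}/T^\circ]\ge\mathbb P(N_{\rm long}\ge1)^2\ge(1-1/e)^2>0.39.$$
So (12) holds with $Q=0.39\,w(L+1)^2$, and (13) gives $\alpha\ge(L+1)/(11\beta)\ge(\log_2w)/(22\beta)$.

Now suppose task $v$ has a fixed width $k_v$. Every task has work at least $1$, so the budget forces $\sum_v\sqrt{k_v}\le\beta b$. At least $w/2$ tasks therefore have $\sqrt{k_v}\le8\beta(L+1)$. With probability at least $1-e^{-1/2}$, one of them is long and has work at least $\sqrt w$. Hence $\alpha\ge(1-e^{-1/2})\sqrt w/(8\beta(L+1))$. $\square$

**Proof of Theorem 3(b).** Let $G_0$ be one task. Let $G_L$ consist of two parallel branches, each made of four copies of $G_{L-1}$ in series. Its breadth is $w=2^L$.

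Every task has work $0$ or $1$, revealed on release. In an *inactive* copy, all work is $0$. An *active* copy of $G_0$ has work $1$. An active copy of $G_L$ tosses a fresh fair coin to choose its *long* branch. All four copies in that branch are active, while in the *short* branch only the first copy is active. A job is an active copy of $G_L$, and $k_{\max}=16^L$.

Offline, an active copy of $G_L$ can finish in time $t$ at cost $17^L/t$. To see this by induction, give time $t/4$ to each copy in the long branch and time $t$ to the active copy in the short branch. For $t=1$, all widths lie in $[1,16^L]$. Hence $\mathrm{OPT}(b)\le1$ for $b=17^L$.

If a schedule gives $K(t)$ GPUs to a copy at time $t$, call $\ell=\int\sqrt{K(t)}\,dt$ its *length*. We claim that every randomized online schedule of an active copy of $G_L$, even one that may abandon the copy, satisfies
$$\mathbb E\ell\ge18^{L/2}\,\gamma,\qquad\text{where }\gamma=\mathbb P(\text{the copy is finished}).\tag{14}$$

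For $L=0$, length equals work done. For $L\ge1$, let $\tau$ be the first time at which the first copy in either branch is finished, or $\infty$ if this never happens. Let $K_{\rm lo},K_{\rm sh}$ be the GPUs given to the long and short branches. Let $\ell_{\rm lo},\ell_{\rm sh}$ be the lengths of these branches, and let $u_{\rm lo},u_{\rm sh}$ be the parts accumulated before $\tau$.

Since $5^2+5^2=7^2+1^2=50$, the quantity $\sqrt{50K}$ is at least both $5\sqrt{K_{\rm lo}}+5\sqrt{K_{\rm sh}}$ and $7\sqrt{K_{\rm lo}}+\sqrt{K_{\rm sh}}$. Use the first bound before $\tau$ and the second after it:
$$\sqrt{50}\,\ell\ge7\ell_{\rm lo}+\ell_{\rm sh}-2u_{\rm lo}+4u_{\rm sh}.$$
Nothing observed before $\tau$ depends on the coin, so $\mathbb Eu_{\rm lo}=\mathbb Eu_{\rm sh}$. Therefore
$$\sqrt{50}\,\mathbb E\ell\ge7\,\mathbb E\ell_{\rm lo}+\mathbb E\ell_{\rm sh}+\mathbb E[u_{\rm lo}+u_{\rm sh}].$$

Given the coin, each active copy of $G_{L-1}$ receives a randomized online schedule, with the other copies supplying independent randomness. The same is true if we stop at $\tau$. Put $a=18^{(L-1)/2}$. Induction gives $\mathbb E\ell_{\rm lo}\ge4a\gamma$ and $\mathbb E\ell_{\rm sh}\ge a\gamma$. If the whole copy finishes, then one of the two first copies is finished at $\tau$, so also $\mathbb E[u_{\rm lo}+u_{\rm sh}]\ge a\gamma$. Thus $\mathbb E\ell\ge30a\gamma/\sqrt{50}=\sqrt{18}\,a\gamma$, which proves (14).

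Finally, $\ell\le\sqrt{T^\circ C}$, so (12) holds with $Q=18^L$. By (13), $\alpha\ge(18/17)^L/\beta\ge w^{0.08}/\beta$. $\square$

## 3 Conclusion

For known workflows with independent task outcomes and any fixed fraction of extra budget, foresight is worth a factor $\Theta(\log w)$ in the worst case. This order is achieved without coordination between tasks and without observing their progress. Widths must, however, be allowed to change as a task runs.

Two questions remain open. We do not know whether some online policy achieves $O(\log 2w)$ at budget exactly $b$, with no dependence on $S$. For dependent tasks, the right exponent lies between the $0.08$ of Theorem 3(b) and the $1$ given by the last step in the proof of Theorem 1, which does not use independence.
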